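\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{A sublinear signature encoder for fermionic wavefunctions in any dimension\\
(fermions = bosons + $O(N^{3/4+\epsilon})$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parity-graded representation builds a fermionic wavefunction from symmetric features and a signature encoder, a family of real antisymmetric functions whose only common zeros are particle collisions. One such function is enough on the line and two in the plane. In three or more dimensions, the published bounds grow linearly with the particle number $N$. We prove that $O(N^{3/4}\log^3N)$ functions suffice in every fixed dimension. The resulting representation is exact, holds in real space, and covers all continuous antisymmetric functions on a compact domain. The same number of fixed antisymmetric factors, with symmetric coefficients, suffices for uniform approximation. The proof is an existence argument in stable homotopy theory.
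\end{abstract}

\maketitle

A wavefunction of $N$ identical fermions, with coordinates $\bm R=(\bm r_1,\dots,\bm r_N)\in(\R^d)^N$, obeys
\begin{equation}
\psi(\pi\bm R)=\sgn(\pi)\,\psi(\bm R),\qquad \pi\in S_N. \label{anti}
\end{equation}
A universal ansatz must enforce this constraint without excluding any function that satisfies it. How many antisymmetric ingredients does such an ansatz need, if everything else is supplied by symmetric functions?

Determinants are the traditional ingredient, and they remain so in neural network wavefunctions such as FermiNet~\cite{FermiNet}. Chen and Lu~\cite{ChenLu} proved that polynomially many fixed antisymmetric features determine every continuous antisymmetric function. Fu~\cite{Fu} then divided the features into two kinds. Symmetric features $\bm\xi$ record the unordered configuration, and $2dN+1$ of them suffice~\cite{DymGortler}. Antisymmetric features $\bm\eta=(\eta_1,\dots,\eta_c)$, called a \emph{signature encoder}, record the sign. Fu gave encoders with $c=1$ for $d=1$ and $c=2$ for $d=2$, and asked for the least $c$ in general. For $d\ge3$ his encoder applies to Fourier coefficients on a lattice, and not to positions.

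For positions in $d\ge 3$, Ye \emph{et al.}~\cite{Ye} obtained $c=dN+1$, which is the bound used in the Fermi Sets architecture~\cite{FermiSets}. Baris's computation of the Schwarz genus of configuration spaces~\cite{Baris} lowers this to $(d-1)N-O(\log N)$, which is still linear. Carleo and Rossi~\cite{CarleoRossi} showed that at most two fixed determinants suffice for $d\le3$ when the error is measured in the Sobolev norms $H^1$ or $H^2$. In three dimensions their determinants have common zeros away from collisions, so they give neither exact representation nor uniform approximation.

In this work, we lower the exponent of $N$.

\textbf{Theorem.} \emph{For every $d$ there is a constant $C_d$ such that, for all $N\ge2$, there is a signature encoder $\bm\eta:(\R^d)^N\to\R^c$ with}
\begin{equation}
c\le C_d\,N^{3/4}(\log N)^3. \label{main}
\end{equation}
\emph{Every continuous antisymmetric function on a compact permutation-invariant domain is therefore a continuous function of $2dN+1$ fixed symmetric features and these $c$ fixed antisymmetric features.}

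The obstruction to an encoder is a power of the Euler class $a$ of the sign line bundle. We first show that, on configurations of moderate size, $a$ is a root of a ``monic polynomial'' of low degree. A stable splitting extends the polynomial to configurations of every size, and this forces a power of $a$ to vanish. We then convert that vanishing into an encoder. The framework of fibrewise and $\mathbb Z/2$-equivariant Euler classes is due to Crabb and James~\cite{Crabb,CrabbJames}. The other classical results we use are stated where they are needed.

\section{Fermion-Boson Transformation}

Following Ref.~\cite{Fu}, a signature encoder is a map $\bm\eta:(\R^d)^N\to\R^c$ with two properties.

\textbf{Property 1.} Every component of $\bm\eta$ is continuous and satisfies Eq.~\eqref{anti}.

\textbf{Property 2.} If the points $\bm r_i$ are distinct, then $\bm\eta(\bm R)\ne\bm 0$.

Such a map turns a fermionic function into a function $\Psi(\bm R,\bm\eta)$ that is symmetric in $\bm R$ and odd in the ancilla coordinate $\bm\eta$. Property~2 cannot be weakened, since an odd function of $\bm\eta$ vanishes wherever $\bm\eta$ does.

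Let $F(\R^d,N)$ be the space of ordered configurations of distinct points, and let $B(\R^d,N)=F(\R^d,N)/S_N$. The sign representation defines a real line bundle $L_N$ on $B(\R^d,N)$. Its sections are the continuous antisymmetric real functions on $F(\R^d,N)$. We write $cL$ for the direct sum of $c$ copies of a bundle $L$.

\textbf{Lemma 1.} \emph{An encoder with $c$ components exists if and only if $cL_N$ has a nowhere vanishing section.}

\emph{Proof.} An encoder restricts to such a section. Conversely, normalize a section to unit length and multiply it by $\prod_{i<j}|\bm r_i-\bm r_j|$. The product extends continuously by zero to the collisions. \qed

\textbf{Remark.} Suppose $B(\R^d,N)$ is covered by $g$ open sets, on each of which the particles can be numbered continuously. The signs of the numberings, weighted by a partition of unity, give an encoder with $g$ components. The least such $g$ is $(d-1)\max_p(N-s_p(N))+1$, where $s_p$ is the digit sum in the prime base $p$~\cite{Baris}. Thus no choice of local orderings reaches Eq.~\eqref{main} in this way when $d\ge2$.

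\section{Signature Encoder}

We fix $d$. All implied constants depend only on $d$.

Let $\Sph$ be the sphere spectrum. For a local system of spectra $\mathcal E$ on a space $Z$, let $\Gamma(Z;\mathcal E)$ be the group of homotopy classes of sections, that is, of maps $\Sph\to\mathcal E$ of local systems. When $\mathcal E$ is constant, this group is $[\Sigma^\infty Z_+,\mathcal E]$. Sections are multiplied using the smash product. A real vector bundle $W$ has a fibrewise one-point compactification $S^W$, based at infinity. Its zero section defines the \emph{Euler class} $e(W)\in\Gamma(Z;S^W)$, which is zero if $W$ has a nowhere vanishing section.

A class on a CW complex has \emph{filtration} $\ge i$ if it vanishes on the $(i-1)$-skeleton. By cellular approximation of the diagonal, a product of classes of filtrations $\ge i$ and $\ge j$ has filtration $\ge i+j$.

\subsection{Labeled Configurations}

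It is convenient to treat all particle numbers in one space. Put $k=d^2+d+1$, which is odd, and $Y=\R P^{2d}$. Let $X$ be the space of finite subsets of $\R^k$ whose points carry labels in $Y$, where a point is deleted when its label is the base point of $Y$. Let $X_n\subset X$ consist of the configurations with at most $n$ points. Then
\[
D_n:=X_n/X_{n-1}=F(\R^k,n)_+\wedge_{S_n}Y^{\wedge n}.
\]
The space $F(\R^k,n)$ is equivariantly homotopy equivalent to a finite free complex of dimension $(k-1)(n-1)$~\cite{BZ}. We may therefore regard $X$ as a CW complex in which $X_n$ is obtained from $X_{n-1}$ by attaching finitely many cells, of dimensions between $n$ and $\kappa n$, with $\kappa=k+2d$. In particular,
\begin{equation}
X^{(n)}\subset X_n,\qquad \dim X_n\le\kappa n, \label{cells}
\end{equation}
where $X^{(n)}$ is the $n$-skeleton.

Snaith's theorem~\cite{Snaith,CMT} gives splittings $\Sigma^\infty X_n\simeq\bigvee_{i=1}^n\Sigma^\infty D_i$ for $n\le\infty$, compatible with the inclusions. Hence the inclusion of $X_n$ has a stable left inverse
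\begin{equation}
\rho_n:\Sigma^\infty X_+\longrightarrow\Sigma^\infty (X_n)_+ \label{rho}
\end{equation}
that commutes with the projections to $\Sph$ and with the inclusions of the base point.

Let $L$ be the line bundle on $X$ whose fibre is the tensor product of the lines named by the labels. Equivalently, $L$ is classified by adding the labels in a topological abelian group model of $\R P^\infty$. We set
\[
a=e(L).
\]

Given $N$ distinct particles in $\R^d$, assign to each unordered pair $\{\bm r,\bm r'\}$ the point
\[
\big(\bm r+\bm r',\ (\bm r-\bm r')(\bm r-\bm r')^{\mathsf T},\ 0\big)\in\R^k,
\]
labeled by the line through $\bm r-\bm r'$. Distinct pairs give distinct points, so this defines a map $B(\R^d,N)\to X$. The pullback of $L$ is $L_N$, because the nonzero vector $\bigotimes_{i<j}(\bm r_i-\bm r_j)$ changes by $\sgn(\pi)$ under a permutation $\pi$. Since $B(\R^d,N)$ is a manifold of dimension $dN$, the map deforms into $X^{(dN)}$. It is thus enough to find a nowhere vanishing section of $cL$ on $X^{(n)}$ for some $n\ge dN$.

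We first bound the torsion of $X_n$. We use James's exponent theorem in the form due to Moore~\cite{James,Neisendorfer}: after localization at $2$, the fourth power map of $\Omega^3S^{2m+1}$ factors through $\Omega S^{2m-1}$. By iteration, the $2^{k-1}$-th power map of the identity component $\Omega_0^kS^k$ is $2$-locally null. Silberbush~\cite{Silberbush} used such factorizations to bound the orders of the stable summands of looped spheres.

\textbf{Lemma 2.} \emph{There is an integer $\lambda$, independent of $n$, such that $2^{\lambda+\lfloor\log_2n\rfloor}$ annihilates the identity of $\Sigma^\infty X_n$. Moreover, $2^{\lambda+1+\lfloor\log_2n\rfloor}a=0$ on $X_n$.}

\emph{Proof.} The reduced homology of $Y$ is a finite $2$-group. So some power $2^{\lambda_0}$ kills the identity of $\Sigma^\infty Y$, and the identity of each $\Sigma^\infty D_n$ has order a power of $2$.

The spectrum $\Sigma^\infty D_n$ is the homotopy colimit over $B=B(\R^k,n)$ of the local system $\mathcal Y$ with fibre $(\Sigma^\infty Y)^{\wedge n}$. Let $\theta:B'\to B$ be the $n$-sheeted cover that marks one point. The transfer followed by the projection,
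\[
\mathcal Y\longrightarrow\theta_!\theta^*\mathcal Y\longrightarrow\mathcal Y,
\]
is multiplication by the class $[\theta]\in\Gamma(B;\Sph)$, the transfer of $1$. The marked point splits off a constant smash factor $\Sigma^\infty Y$ from $\theta^*\mathcal Y$. Hence $2^{\lambda_0}[\theta]$ acts as zero on $\mathcal Y$.

The embedding $B'\subset B\times\R^k$ and the Pontryagin--Thom collapse represent $[\theta]$ by a map from $B$ to the degree-$n$ component of $\Omega^kS^k$. So $[\theta]-n$ comes from $[B,\Omega^k_0S^k]$. Since $B$ has the homotopy type of a finite complex, James's theorem shows that $2^{k-1}([\theta]-n)$ has odd order. With $\lambda=\lambda_0+k-1$, an odd multiple of $2^\lambda n$ therefore kills the identity of $\Sigma^\infty D_n$. The order of that identity is a power of $2$, so it divides $2^{\lambda+\lfloor\log_2n\rfloor}$. Snaith's splitting gives the first claim.

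Let $\omega\in\Gamma(X_n;\Sph)$ be the transfer of $1$ along the double cover defined by $L$. The pullback of $L$ to this cover is trivial, so $\omega a=0$. The class $2-\omega$ vanishes at the base point, so it is killed by $2^{\lambda+\lfloor\log_2n\rfloor}$. The second claim follows from $2a=(2-\omega)a$. \qed

\subsection{Arithmetic Modulo Four}

In a commutative ring with $4=0$, the relation $x^2=0$ implies $(u+x)^4=u^4$. We need a version of this identity for the Moore spectrum $T=\Sph/4$, defined by the cofibre sequence
\[
\Sph\xrightarrow{\,4\,}\Sph\xrightarrow{\,\iota\,}T\xrightarrow{\,\beta\,}\Sigma\Sph .
\]
It is classical~\cite{ArakiToda} that $4\cdot\mathrm{id}_T=0$, that $T$ has a multiplication $\mu:T\wedge T\to T$ with two-sided unit $\iota$, and that $\pi_1T=\mathbb Z/2$ and $\pi_2T=(\mathbb Z/2)^2$. We assume neither associativity nor commutativity of $\mu$. Let $\tau$ be the interchange map of $T\wedge T$, and put $\nu=\mu+\mu\tau$.

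\textbf{Lemma 3.} $\nu\circ(1\wedge\nu)=0$.

\emph{Proof.} Consider a map $g:T\wedge T\to\Sigma^jT$, with $j=0$ or $1$, such that $g(\iota\wedge1)=0=g(1\wedge\iota)$. The first equation gives $g=g'(\beta\wedge1)$. The second shows that $g'(1\wedge\iota)$ is divisible by $4$, hence zero. Thus $g=\gamma(\beta\wedge\beta)$ for some $\gamma\in\pi_2(\Sigma^jT)$, and $2\gamma=0$. The interchange of two circles has degree $-1$, so $2g=0$ and $g\tau=g$.

Let $\partial=(\Sigma\iota)\beta:T\to\Sigma T$, and let $\delta=(\Sigma\mu)(\partial\wedge1)(1+\tau)$. Both $\partial\mu$ and $\delta$ restrict to $\partial$ along $\iota\wedge1$ and along $1\wedge\iota$. By the first paragraph, $\partial\mu-\delta$ is invariant under $\tau$. So is $\delta$. Hence the commutator $\chi=\mu\tau-\mu$ satisfies $\partial\chi=0$.

The first paragraph also applies to $\chi$, giving $\chi=\gamma(\beta\wedge\beta)$ and $2\chi=0$. Since $4\gamma=0$, the map $\gamma$ factors through $1\wedge\Sigma\iota$, so $\chi=\bar\gamma(\beta\wedge\partial)$ for some $\bar\gamma$. Therefore $\chi(1\wedge\chi)=\bar\gamma(\beta\wedge\partial\chi)=0$. Now substitute $\nu=2\mu+\chi$. Each of the four terms of $\nu(1\wedge\nu)$ vanishes. \qed

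\subsection{Monic Polynomials}

Let $G=\mathbb Z/2$, with sign representation $\sigma$. For a local system $\mathcal E$ of genuine $G$-spectra on $Z$, write $\Gamma^G(Z;\mathcal E)$ for the homotopy classes of equivariant sections. Ordinary spectra, such as $T$, are given the trivial action. For a real vector bundle $W$ we abbreviate $\sigma\otimes W$ to $\sigma W$. We use two operations, both of which preserve smash products~\cite{LMS}.

The first is the geometric fixed point functor $\Phi$. It satisfies $\Phi S^{\sigma W}=\Sph$, $\Phi e(\sigma W)=1$ and $\Phi T=T$. Every $G$-spectrum $E$ has a cofibre sequence $E_{hG}\to E^G\to\Phi E$. For $E=S^{m\sigma}\wedge T$, the first term has no homotopy below degree $m$. Consequently,
\begin{equation}
\Phi:\Gamma^G(Z;S^{m\sigma}\wedge T)\to\Gamma(Z;T)\quad\text{is injective if } \dim Z<m. \label{inj}
\end{equation}

The second is \emph{evaluation} at a line bundle $L$ on $Z$. A local system of $G$-spectra on $Z$ determines a local system of spectra on $Z\times BG$. Restrict the latter to the graph of the map $Z\to BG$ classifying $L$. This sends $S^{\sigma W}$ to $S^{L\otimes W}$, and Euler classes to Euler classes. We denote the image of a section $p$ by $p(L)$. For the two classes $z=e(\sigma)$ and $y=e(\sigma L)$ we get
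\begin{equation}
z(L)=a,\qquad y(L)=e(L\otimes L)=0, \label{root}
\end{equation}
since $L\otimes L$ is trivial.

We call $p\in\Gamma^G(Z;S^{s\sigma}\wedge T)$ a \emph{monic polynomial of degree $s$} if $\Phi p=1$. The name comes from mod $2$ cohomology, where $z$ is a polynomial variable and $y$ becomes $z-a$. Powers of $y$ have $L$ as a root, but their coefficient spheres are twisted by $L$. The next lemma removes part of this twisting.

\textbf{Lemma 4.} \emph{Let $Z$ be a finite simplicial complex. Let $E$ be a complex vector bundle of rank $\ell$ that is trivial on the $q$-skeleton, where $q\ge2$, and put $\mathcal V=S^{\sigma\mathbb C^\ell}\wedge S^{-\sigma E}$. If $2^iq\ge\dim Z$, there is $U\in\Gamma^G(Z;\mathcal V^{\wedge4^i}\wedge T)$ with $\Phi U=1$.}

\emph{Proof.} Let $\mathcal W$ be any smash power of $\mathcal V$. The interchange map of $\mathcal W\wedge\mathcal W$ is homotopic to the identity, because the bundles are complex and $U(2)$ is connected. So sections $u,x$ of $\mathcal W\wedge T$ satisfy
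\begin{equation}
\mu(u,x)+\mu(x,u)=\nu(u,x). \label{leib}
\end{equation}
We write $u^2=\mu(u,u)$ and $u^4=\mu(u^2,u^2)$.

We claim that if $m\ge2$ and $u$ is a section of $\mathcal W\wedge T$ over $Z^{(m)}$, then $u^4$ extends to $Z^{(2m)}$.

In the barycentric subdivision of $Z^{(2m)}$, the barycenters of simplices of dimension greater than $m$ span a complex $Z^*$ of dimension at most $m-1$. The whole complex lies in the join of $Z^{(m)}$ and $Z^*$. Cutting the join at its middle level gives $Z^{(2m)}=A\cup A'$, where $A$ deformation retracts to $Z^{(m)}$, $A'$ deformation retracts to $Z^*$, and $\dim(A\cap A')\le2m-1$.

Replace the inclusion $Z^{(m)}\to Z^{(2m)}$ by a fibration. Its fibres are $(m-1)$-connected. It has a section over $A$ extending the canonical one over $Z^{(m)}$, and by obstruction theory it has a section over $A'$. These two sections are homotopic over the $(m-1)$-skeleton of $A\cap A'$. Pulling $u$ back along them gives classes $u_A$ and $u_{A'}$ whose difference $x=u_{A'}-u_A$ has filtration $\ge m$ on $A\cap A'$.

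On $A\cap A'$, a product of two classes of filtration $\ge m$ is zero. Equation~\eqref{leib} therefore gives $u_{A'}^2=u_A^2+\nu(u_A,x)$. The last term again has filtration $\ge m$, so
\[
u_{A'}^4=u_A^4+\nu\big(u_A^2,\nu(u_A,x)\big)=u_A^4
\]
by Lemma~3. The Mayer--Vietoris sequence now proves the claim.

Start with the section of $\mathcal V\wedge T$ over $Z^{(q)}$ given by the trivialization of $E$, and apply the claim $i$ times. We obtain a section $U_0$ of $\mathcal V^{\wedge 4^i}\wedge T$ over $Z$ such that $\Phi U_0=1+g$, with $g$ of filtration $\ge1$. The operator $h\mapsto\mu(h,g)$ on $\Gamma(Z;T)$ is nilpotent. Hence some $h$ satisfies $\mu(h,1+g)=1$, and we take $U=\mu(h,U_0)$. \qed

Fix an integer $i_0$ with $4^{i_0}\ge2^\lambda$ and $2^{i_0}\ge\kappa$.

\textbf{Lemma 5.} \emph{Let $j\ge1$ and $Q=8^j$. On $X_Q$ there is a monic polynomial $p$ of degree $s=2\cdot4^{j+i_0}$ with $p(L)=0$.}

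\emph{Proof.} Put $q=4^j$ and $M=4^{j+i_0}$. In reduced complex $K$-theory, consider
\[
V=[L\otimes\mathbb C]-1,\qquad V_1=\rho_q^*(V|_{X_q}).
\]
Lemma~2 gives $MV_1=0$, while $V-V_1$ vanishes on $X_q$. On the finite complex $X_Q$, write $V-V_1=[E]-\ell$, where $E$ has rank $\ell$. After adding trivial summands, we may assume that $E$ is trivial on $X_q$, and hence on the $q$-skeleton.

The equation $MV=M([E]-\ell)$ gives a bundle isomorphism
\[
M(L\otimes\mathbb C)\oplus\mathbb C^{M\ell+b}\cong ME\oplus\mathbb C^{M+b}
\]
for some $b$. Tensoring with $\sigma$ and compactifying yields an equivalence
\begin{equation}
S^{2M\sigma L}\wedge\mathcal V^{\wedge M}\simeq S^{2M\sigma} \label{untwist}
\end{equation}
which induces the identity of $\Sph$ on geometric fixed points.

By Eq.~\eqref{cells}, $2^{j+i_0}q\ge\kappa Q\ge\dim X_Q$. Lemma~4, applied to a simplicial model of $X_Q$ of the same dimension, provides a section $U$ of $\mathcal V^{\wedge M}\wedge T$ with $\Phi U=1$. Let $p$ be the image of $y^{2M}U$ under Eq.~\eqref{untwist}. Then $\Phi p=1$, and $p(L)=0$ by Eq.~\eqref{root}. \qed

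\subsection{Nilpotence of the Euler Class}

The polynomial $p$ has \emph{constant} coefficient spectrum, so the stable retraction $\rho_Q$ extends it to all of $X$. This is the central step of the proof.

\textbf{Lemma 6.} \emph{Let $n=16^j$ with $j\ge1$. On $X^{(n)}$ we have $a^t=0$ for some $t=O(n^{3/4}\log n)$.}

\emph{Proof.} Take $Q$, $s$ and $p$ from Lemma~5, and put $r=\kappa Q$. The classes $z^rp$ and $z^{r+s}$, with coefficients in $T$, are both monic of degree $r+s>\dim X_Q$. By Eq.~\eqref{inj},
\begin{equation}
z^rp=z^{r+s}\quad\text{on }X_Q. \label{pole}
\end{equation}

View $p$ as a map $\Sigma^\infty(X_Q)_+\to(S^{s\sigma}\wedge T)^G$, and set $\tilde p=p\circ\rho_Q$. Multiplication by $z^r$ is postcomposition with a fixed map of spectra. The class $z^{r+s}$ is pulled back from a point, and $\rho_Q$ commutes with the projections to $\Sph$. Thus Eq.~\eqref{pole} implies $z^r\tilde p=z^{r+s}$ on all of $X$.

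Evaluate at $L$. The class $u=\tilde p(L)\in\Gamma(X;S^{sL}\wedge T)$ satisfies
\[
a^ru=a^{r+s},\qquad u|_{X_Q}=p(L)=0.
\]
By Eq.~\eqref{cells}, $u$ has filtration $\ge Q+1$.

Define $u_1=u$ and $u_{m+1}=\mu(u,u_m)$. Then $u_m$ has filtration $\ge m(Q+1)$. Also
\[
a^ru_{m+1}=\mu(a^{r+s},u_m)=a^s(a^ru_m),
\]
so by induction $a^ru_m=a^{r+ms}$ with coefficients in $T$. Note that the exponent $r$ occurs only once, whatever the value of $m$.

For $m=2^j$ we have $m(Q+1)>n$, so $u_m$ vanishes on $X^{(n)}$. Therefore, on $X^{(n)}$,
\[
a^{t_0}=4v,\qquad t_0=r+2^js=(\kappa+2\cdot4^{i_0})\,8^j,
\]
for some $v\in\Gamma(X^{(n)};S^{t_0L})$. Put $J=\lambda+1+4j$. Lemma~2 gives $2^Ja=0$ on $X^{(n)}\subset X_n$, and so $a^{1+Jt_0}=4^Ja\,v^J=0$. \qed

\subsection{From Euler Class to Encoder}

The vanishing of $e(tL)$ produces a nowhere vanishing section of $tL$ when the base has dimension less than about $2t$~\cite{CrabbJames}. We are far outside this range. The next two lemmas bridge the gap at the cost of two logarithms.

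We use the Goodwillie tower $P_r$ of the identity functor on pointed spaces~\cite{Goodwillie}. Here $P_0=*$, and the fibre of $P_r(A)\to P_{r-1}(A)$ is naturally $\Omega^\infty\mathbb D_r(\Sigma^\infty A)$, where
\[
\mathbb D_r(E)=(\partial_r\wedge E^{\wedge r})_{hS_r}
\]
for a fixed spectrum $\partial_r$ with an action of $S_r$. For $w\ge2$, the map $S^w\to P_r(S^w)$ is at least $r(w-1)$-connected. Arone and Mahowald~\cite{AroneMahowald} proved that $\mathbb D_r(\Sigma^\infty S^w)$ is $2$-locally contractible when $w$ is odd and $r$ is not a power of $2$.

\textbf{Lemma 7.} \emph{Let $L$ be a line bundle on a finite complex $K$ of dimension at most $n$, where $n\ge2$. Suppose that $a=e(L)$ has order a power of $2$ and that $a^t=0$. Then, for some $w=O(\sqrt n+t\log n)$, the zero section of the bundle of pointed spaces $S^{wL}$ is homotopic to the section at infinity.}

\emph{Proof.} Apply the tower fibrewise. Begin with an odd $w$ between $\sqrt n+2$ and $\sqrt n+4$, and put $r_*=\lceil\sqrt n\rceil$. For $r=1,\dots,r_*$ in turn, we increase $w$ by an even number so that the zero section becomes null in $P_r(S^{wL})$.

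Suppose it is null in $P_{r-1}(S^{wL})$. Its image in $P_r(S^{wL})$ then lifts to a section of $\Omega^\infty\mathbb D_r(\Sigma^\infty S^{wL})$. The inclusion $S^{wL}\to S^{(w+w')L}$ preserves zero sections and stabilizes to $1\wedge a^{w'}$. It suffices to choose $w'$ so that $\mathbb D_r(1\wedge a^{w'})$ is a null map of local systems.

If $r$ is a power of $2$, take $w'=2t$. Then $1\wedge a^{w'}$ is null, and $\mathbb D_r$ preserves null maps. Otherwise take $w'=2$. By the theorem of Arone and Mahowald, the target of $\mathbb D_r(1\wedge a^2)$ is unchanged by inverting $2$. The functor $\mathbb D_r$ commutes with inverting $2$, and $a$ becomes zero when $2$ is inverted. So this map is null as well.

At the end, $w\le\sqrt n+4+2r_*+2t(1+\log_2r_*)$. The map $S^w\to P_{r_*}(S^w)$ is $(n+1)$-connected, since $r_*(w-1)\ge n+1$. It therefore induces an injection on homotopy classes of sections over $K$, and the zero section of $S^{wL}$ is itself null. \qed

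\textbf{Lemma 8.} \emph{Let $L$ be a line bundle on a finite complex $K$ of dimension at most $n$. If the zero section of the bundle of pointed spaces $S^{wL}$ is homotopic to the section at infinity, then $cL$ has a nowhere vanishing section for $c=1+w\lceil\log_2(n+1)\rceil$.}

\emph{Proof.} We first show that any two unit sections $v_1,v_2$ of $mL$, over an open subset of $K$, become homotopic as unit sections of $mL\oplus wL$. Write $mL=\R v_1\oplus W$. Stereographic projection from $v_1$ identifies the unit sphere bundle of $mL\oplus wL$ with $S^W\wedge S^{wL}$. It sends $v_1$ to the base point and $v_2$ to a section of the form $v\wedge0$. Moving $0$ to infinity in the second factor gives the homotopy.

Consequently, if $mL$ has unit sections on two open sets, then $(m+w)L$ has one on their union. Indeed, the two sections can be joined across the overlap by this homotopy, with a cutoff function as the time parameter.

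We may take $K$ to be simplicial. For each $i\le n$, consider the open stars, in the barycentric subdivision, of the barycenters of the $i$-simplices. They are disjoint and contractible, so $L$ is trivial on their union. These $n+1$ unions cover $K$. Merge them in pairs, and repeat. After $\lceil\log_2(n+1)\rceil$ rounds a single set remains, and each round has added $w$ components. \qed

To finish, let $n=16^j$ be the least such power with $j\ge1$ and $n\ge dN$, and let $K=X^{(n)}$. Lemmas~2 and~6 supply the hypotheses of Lemma~7 with $t=O(n^{3/4}\log n)$. Lemmas~7 and~8 then give a nowhere vanishing section of $cL$ on $K$ with $c=O(n^{3/4}\log^3n)$. We pull it back to $B(\R^d,N)$ and apply Lemma~1. This proves Eq.~\eqref{main}.

\section{Universal Representation}

The passage from an encoder to a representation is due to Fu~\cite{Fu}, and we include the short argument. Dym and Gortler~\cite{DymGortler} provide a continuous map $\bm\xi:(\R^d)^N\to\R^{2dN+1}$ such that $\bm\xi(\bm R)=\bm\xi(\bm R')$ exactly when $\bm R'$ is a permutation of $\bm R$. Let $\bm\eta$ be the encoder obtained above. Let $\psi$ be a continuous antisymmetric function, real or complex, on a compact permutation-invariant set $\Omega\subset(\R^d)^N$.

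Suppose $(\bm\xi,\bm\eta)$ takes the same value at $\bm R$ and $\bm R'$. Then $\bm R'=\pi\bm R$ for some $\pi$. If $\bm R$ contains a collision, $\psi$ vanishes at both points. If it does not, then $\bm\eta(\bm R)\neq\bm0$, which forces $\pi$ to be even. In either case $\psi(\bm R')=\psi(\bm R)$.

Since $\Omega$ is compact, $\psi$ descends to a continuous function on the image of $(\bm\xi,\bm\eta)$. Applying a transposition shows that this function is odd in $\bm\eta$. Any continuous extension $f$ to the whole feature space, which exists by Tietze's theorem, satisfies
\begin{equation}
\psi(\bm R)=\tfrac12\Big[f\big(\bm\xi(\bm R),\bm\eta(\bm R)\big)-f\big(\bm\xi(\bm R),-\bm\eta(\bm R)\big)\Big]. \label{rep}
\end{equation}
The features depend on neither $\psi$ nor $\Omega$, and the proof of the Theorem is complete. Their total number is
\[
D=2dN+O(N^{3/4}\log^3N),
\]
compared with $3dN+2$ for the encoder of Ref.~\cite{Ye}.

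The same encoder gives an approximation that is linear in the antisymmetric features. For $\epsilon>0$, the functions $\phi_i=\psi\eta_i/(|\bm\eta|^2+\epsilon)$ are continuous and symmetric, and
\begin{equation}
\psi-\sum_{i=1}^c\phi_i\eta_i=\frac{\epsilon\,\psi}{|\bm\eta|^2+\epsilon}. \label{approx}
\end{equation}
For each $\epsilon'>0$, the set where $|\psi|\ge\epsilon'$ is compact and free of collisions, so $|\bm\eta|$ is bounded away from zero there. The right side of Eq.~\eqref{approx} therefore tends to zero uniformly as $\epsilon\to0$. Hence $O(N^{3/4}\log^3N)$ fixed antisymmetric factors suffice for uniform approximation, in place of the $dN+1$ of Ref.~\cite{FermiSets}.

An encoder for $\R^{d'}$ restricts to one for any subspace of $\R^{d'}$. The bound on $c$ thus also holds in real space under periodic boundary conditions, since $T^d$ embeds in $\R^{2d}$. Spin is included by using one more coordinate.

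\section{Discussion}

The exponent $3/4$ comes from balancing three costs. Removing the twisting carried by $X_q$ requires a multiple $M\gtrsim q$, by Lemma~2. Removing the rest on $X_Q$ requires $M\gtrsim(Q/q)^2$, by Lemma~4. Extending to dimension $n$ gives an exponent of order $Q+Mn/Q$, by Lemma~6. The choice $q\sim M\sim n^{1/2}$ and $Q\sim n^{3/4}$ balances them. A monic polynomial of lower degree in Lemma~5 would improve the Theorem with no other change to the argument.

We do not claim that Eq.~\eqref{main} is optimal. Moving one particle around another and applying the Borsuk--Ulam theorem shows that $c\ge d$, and the true growth of the least $c$ for $d\ge3$ is not determined here.

The result concerns the number of features, and not the cost of computing them. Our encoder is obtained by obstruction theory, its components need not be Slater determinants, and we have not tried to make $C_d$ small. An explicit encoder with sublinearly many components that can be evaluated efficiently would be the natural next step toward a neural network implementation of Eq.~\eqref{rep}.

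\end{document}
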